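# The Price of Never Returning to a Seed in Bayesian Optimization with Common Random Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian optimization with common random numbers, the algorithm chooses a seed as well as a solution, and it may return to any seed it has used before. We ask how many evaluations this freedom is worth. In the Gaussian model of Pearce, Poloczek and Branke, we determine the worst-case expected budget that a restricted method needs to match the opportunity cost of $N$ unrestricted evaluations. For batches on new seeds it is exactly $N(N+1)/2$. For a method that keeps at most $K$ seeds open it is $\Theta(N^2/(K\log(N/K)))$ whenever $K\le N/\log^2N$. Under compound sphericity, $4N$ evaluations made as singles and pairs suffice. The upper bounds come from emulators that reproduce the law of any policy exactly and do not use the prior.

## 1 Introduction

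Let $\theta(x,s)$ be the output of an expensive simulator at solution $x$ and seed $s$. The goal is to find
$$\arg\max_{x\in X}\bar\theta(x),\qquad \bar\theta(x)=\mathbb E[\theta(x,\cdot)].$$
Evaluating several solutions on one seed, that is, using common random numbers (CRN), allows shared noise to cancel. Pearce, Poloczek and Branke [1] treat the seed as an input to be chosen. Their Knowledge Gradient for Common Random Numbers, $\mathrm{KG}^{\mathrm{CRN}}$, can return at any time to any earlier seed. This freedom is absent in several settings.

- **Batch methods:** a group of solutions, such as a pair [2], is run on a new seed that is never used again.
- **Streamed scenarios:** $s$ stands for a large data set that cannot be regenerated, and only a few can be stored.
- **Physical experiments:** $s$ is a lot of raw material or a day of operation, and it cannot be recovered.

We ask how much extra budget makes up for the loss. The worst-case answers are as follows.

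| Access to seeds | Budget needed to match $N$ unrestricted evaluations |
|---|---|
| Batches on new seeds | exactly $N(N+1)/2$ |
| One seed at a time, used adaptively | $\Theta(N^2/\log N)$ |
| At most $K\le N/\log^2N$ open seeds | $\Theta\big(N^2/(K\log(N/K))\big)$ |
| Singles and pairs, under compound sphericity | at most $4N$ |

The logarithmic saving comes from evaluating the possible continuations of a policy in advance. There are uncountably many of these, because outputs are real numbers, but we show that a finite list can be used without any approximation. Below the stated budget, a method with $K$ seeds can lose nearly all of the attainable value.

Section 2 reviews related work and Section 3 defines the problem. Section 4 treats emulation on new seeds, and Section 5 treats $K$ open seeds. Section 6 compares with pairwise sampling and Section 7 concludes. The longer proofs are in the Appendix.

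## 2 Literature Review

CRN have long been used in ranking and selection [4], and their effect on Gaussian process models is studied in [3]. Xie, Frazier and Chick [2] sample singles or pairs on new seeds. Pearce et al. [1] compare that method with $\mathrm{KG}^{\mathrm{CRN}}$ over two steps and in experiments, without bounding the budget that revisiting saves. In convex optimization, the value of a second evaluation per seed is quantified in [5]. We know of no earlier bounds on the cost of being unable to return to a seed in the Gaussian model.

The closest work is by Adar and Fischer [6], in distribution testing. Our $K$-seed policies are the analogue of their strong memory-bounded algorithms. For general distributions, they show that losing one sample of memory can increase the number of queries exponentially. We show that Gaussian noise limits the loss to less than quadratic, and we find its order. They also use speculative queries, under the name query foresight. Speculation is used for parallel sampling in [12].

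We borrow several tools. Lemma 2 is a sequential form of the comparison of linear normal experiments [7], proved by Gaussian data splitting as in [8]. The rule in Lemma 3 follows online principal component analysis [9]. Rounding to a random lattice with exactly Gaussian error is due to [10, 11]. One hard problem is built on a branching random walk, whose optimization is studied in [13]. The other uses a scaling familiar from flat limits of kernel matrices [14].

## 3 Problem Definition

A *problem* consists of a finite set $X$, a Gaussian prior for the target $\bar\theta$ with any mean and kernel, and a positive definite matrix $\Sigma=k_\epsilon(X,X)$. As in [1],
$$\theta(x,s)=\bar\theta(x)+\epsilon_s(x),$$
where the difference functions $\epsilon_s\sim N(0,\Sigma)$ are independent of each other and of $\bar\theta$. The matrix $\Sigma$ is positive definite whenever $k_\epsilon$ includes white noise. The prior and $\Sigma$ are known, and none of our bounds depends on $|X|$. The prior mean is constant in [1]. We need a nonconstant mean only for the lower bounds proved in Appendix A.4.

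A policy, possibly randomized, evaluates $T$ pairs $(x,s)$ and then recommends a solution $x_r$. Its opportunity cost is
$$\mathrm{OC}=\mathbb E\big[\max_x\bar\theta(x)-\bar\theta(x_r)\big].$$
Let $\mathrm{OC}^*_N$ be the least opportunity cost of an unrestricted policy with $N$ evaluations. We consider two restrictions. Neither limits computation or the storage of outputs.

- A **batch policy** repeatedly chooses a set of solutions, evaluates all of them on a new seed, and abandons that seed.
- A **$K$-seed policy** has at most $K$ seeds open at any time. A seed opens at its first evaluation. Once the policy closes it, it cannot be evaluated again.

Define
$$\mathrm{Price}_K(N)=\sup_{\text{problems}}\ \inf\{\mathbb E[T]:\ K\text{-seed policies with }\mathrm{OC}\le\mathrm{OC}_N^*\},$$
and define $\mathrm{Price}_0(N)$ in the same way for batch policies. Logarithms are natural unless a base is shown.

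## 4 Emulating a Policy on New Seeds

### 4.1 Innovations and Replay

Put $\phi_x=\Sigma^{1/2}e_x$ and $f=\Sigma^{-1/2}\bar\theta$. Then
$$\theta(x,s)=\langle\phi_x,f+\xi_s\rangle$$
with independent standard Gaussian vectors $\xi_s$. We use the following fact repeatedly.

> **(G)** Let $\xi$ be a standard Gaussian vector independent of a $\sigma$-field $\mathcal G$. Let $u_1,u_2,\dots$ be orthonormal, with $u_i$ determined by $\mathcal G$ and the values $\langle u_j,\xi\rangle$, $j<i$. Then the $\langle u_i,\xi\rangle$ are i.i.d. $N(0,1)$ and independent of $\mathcal G$.

This holds because the unobserved component of $\xi$ remains standard Gaussian at every stage.

Fix an unrestricted policy $\pi$ with budget $N$, for example $\mathrm{KG}^{\mathrm{CRN}}$. We may condition on its randomness and assume that it makes $N$ distinct queries $(x_t,s_t)$ with $s_t\in\{1,\dots,N\}$. We call its seeds *labels*, to distinguish them from the seeds we actually run.

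Let $A_t=\{x_i:i\le t,\ s_i=s_t\}$. Let $v_t$ be the unit vector obtained by Gram–Schmidt from $\phi_{x_t}$ and the earlier $\phi_x$, $x\in A_t$. The *innovation* $z_t=\langle v_t,f+\xi_{s_t}\rangle$ is a known linear combination of the outputs on $A_t$. The outputs and innovations up to step $t$ determine each other. The vectors $v_t\otimes e_{s_t}$ are orthonormal, so (G) gives
$$z_t\mid f,z_1,\dots,z_{t-1}\ \sim\ N(\langle v_t,f\rangle,1).\tag{1}$$

An *emulator* of $\pi$ is a policy that generates variables satisfying (1) and passes the corresponding outputs to $\pi$. It reproduces the joint law of the target, the run of $\pi$ and the recommendation. In particular, it has the same opportunity cost.

The simplest way to generate $z_t$ is to *replay* step $t$: evaluate $A_t$ on a new seed and form the same linear combination.

**Lemma 1.** *The policy $\pi$ has a batch emulator with $T\le N(N+1)/2$. For $1\le K\le N$, it has a $K$-seed emulator with $T\le N^2/K+N$.*

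*Proof.* Replaying every step costs $\sum_t|A_t|\le N(N+1)/2$. For the second claim, replay the steps with $|A_t|\le N/K$. When a label first exceeds $N/K$ points, replay that step on a seed that is then kept open for the later steps of this label. By (G), equation (1) still holds. Fewer than $K$ labels become this large, which leaves room for the replays. The kept seeds cost at most $N$ in total. $\square$

Batches cannot improve on replay, even by one evaluation.

**Theorem 1.** *For every $N\ge1$, $\mathrm{Price}_0(N)=N(N+1)/2$.*

The lower bound is proved in Appendix A.4.

### 4.2 Storing Information

A *measurement* in direction $u$ is a variable whose law, given $f$ and the past, is $N(\langle u,f\rangle,1)$. Its *information* is $uu^\top$. Write $M_t=\sum_{i\le t}v_iv_i^\top$. The next result says that any measurements will do, provided their total information keeps up with $M_t$.

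**Lemma 2.** *Suppose that at step $t$ we take measurements whose directions depend only on $z_1,\dots,z_{t-1}$ and on a random element $\chi$ drawn at the start. As long as the total information collected is $\succeq M_t$, we can generate $z_t$ so that (1) holds, also conditionally on $\chi$.*

*Proof.* We maintain a matrix $Q$ and a vector $Y$, both initially zero. The invariant is that $Y\sim N(Qf,Q)$ given $f$, $\chi$ and the innovations generated so far. A measurement $y$ in direction $u$ adds $uy$ to $Y$ and $uu^\top$ to $Q$, which preserves the invariant.

When $v=v_t$ is due, $Q$ will equal the collected information minus $M_{t-1}$. Thus $Q\succeq vv^\top$, so $QQ^+v=v$ and $v^\top Q^+v\le1$. With a new $\zeta_t\sim N(0,1)$, set
$$z_t=v^\top Q^+Y+\sqrt{1-v^\top Q^+v}\;\zeta_t .$$
This variable has mean $\langle v,f\rangle$, variance one, and covariance $v$ with $Y$. Hence $Y-vz_t$ is independent of $z_t$ and has law $N((Q-vv^\top)f,\,Q-vv^\top)$. Replace $(Y,Q)$ by $(Y-vz_t,\,Q-vv^\top)$. $\square$

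## 5 An Emulator with $K$ Open Seeds

We first describe an *ideal emulator*. It uses some permanently open seeds and $O(N/K)$ measurements supplied by an oracle. We then replace the oracle by batches, each set of which serves logarithmically many measurements.

Assume $N\ge2$. If $K\ge4$, let $m=\lfloor K/2\rfloor$ and $\kappa=m/4$, and keep $m$ *resident* seeds open throughout. If $K\le3$, let $m=1$ and $\kappa=0$, and use no residents. In both cases $\kappa+1\le m$.

### 5.1 The Ideal Emulator

Start with $D_0=0$. At step $t$, let $\lambda$ be the largest eigenvalue of $D_{t-1}+v_tv_t^\top$, with unit eigenvector $e$.

- If $\lambda\le\kappa$, set $D_t=D_{t-1}+v_tv_t^\top$.
- Otherwise put $u=\sqrt\lambda\,e$, set $D_t=D_{t-1}+v_tv_t^\top-uu^\top$, and ask the oracle for $\langle u,f\rangle$ plus independent $N(0,1)$ noise.

We call such a request a *read*. The reads up to step $t$ have total information $M_t-D_t$.

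**Lemma 3.** *We have $0\preceq D_t\preceq M_t$ and $\|D_t\|\le\kappa$. There are at most $10N/K$ reads. Their directions satisfy $\|u_i\|^2\le m$ and $u_i=\sum_tw_{it}v_t$, where the $w_i\in\mathbb R^N$ are orthonormal. Each $w_i$ is known when read $i$ is made, and vanishes on later steps.*

*Proof.* The bounds $0\preceq D_t\preceq M_t$ are immediate. By interlacing, at most one eigenvalue of $D_{t-1}+v_tv_t^\top$ exceeds $\kappa$, and it is at most $\kappa+1$. This gives the norm bounds. Each read removes more than $\kappa$ from a total trace of $N$. There are therefore at most $\min(N,N/\kappa)\le10N/K$ reads.

Let $V_t$ have rows $v_1^\top,\dots,v_t^\top$, followed by $N-t$ zero rows. Let $P$ project onto the span of the $w_i$ from steps before $t$. By induction,
$$D_{t-1}+v_tv_t^\top=V_t^\top(I-P)V_t.$$
For a read at step $t$, take $w=(I-P)V_te/\sqrt\lambda$. This is a unit vector orthogonal to the earlier ones, and $V_t^\top w=u$. $\square$

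The residents supply the missing information $D_t$. Let $q=48\log N$ and $p=\min(1,q/m)$. For each resident $j$ and label $s$, draw an independent $\chi_{js}\sim\mathrm{Bernoulli}(p)$.

At step $t$, evaluate $x_t$ on each resident $j$ with $\chi_{js_t}=1$. If $x_t$ is new to that resident, its innovation there is a measurement, by (G). The residents thus provide information $S_t=\sum_j\Pi_{jt}$, where $\Pi_{jt}$ projects onto the span of $\{\phi_{x_i}:i\le t,\ \chi_{js_i}=1\}$.

As long as $D_t\preceq S_t$, the ideal emulator generates $z_t$ by Lemma 2. This condition can be checked before step $t$. If it ever fails, the emulator *switches* to replay for all remaining steps. In either case (1) holds given $\chi$.

**Lemma 4.** *The probability of a switch is at most $1/N$.*

The proof is in Appendix A.1.

### 5.2 Implementation Details

To make the possible answers to a read countable, we round them. Draw in advance independent pairs $(W_i,U_i)$. Here $W_i/\sqrt2$ is the length of a standard Gaussian vector in $\mathbb R^3$, and $U_i$ is uniform on $[0,W_i]$ given $W_i$. Let $[y]_i$ be the point of the lattice $U_i+W_i\mathbb Z$ nearest to $y$.

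For fixed $y$ and $W_i$, the error $[y]_i-y$ is uniform on $[-W_i/2,W_i/2]$. A coordinate of a uniform point on the unit sphere in $\mathbb R^3$ is uniform on $[-1,1]$, so
$$[y]_i-y\sim N(0,\tfrac12).\quad\text{Also,}\quad\mathbb E[W_i^{-2}]=\tfrac12 .\tag{2}$$

Draw $\chi$ and all the $\zeta_t$ in advance as well. For given resident seeds, the run of the ideal emulator is then a function of the answers to its reads. Fix an integer $b\ge1$ and repeat the following round until the run ends or switches.

**Algorithm 1 (one round).**

1. **Scout.** Open $m$ new seeds, with noise vectors $\xi'_1,\dots,\xi'_m$. Draw a uniformly random map $h$ from labels to these scouts. Evaluate every past $x_t$ on scout $h(s_t)$. The *forecast* of read $i$ is
$$F_i=\sum_tw_{it}\langle v_t,f+\xi'_{h(s_t)}\rangle .$$
2. **Speculate.** Run the ideal emulator forward, evaluating each new query on its residents and its scout. At read $i$, branch over the answers $[F_i]_i+n_iW_i$ with $n_i\in\mathbb Z$. Each branch uses only its own evaluations. Stop a branch when it has made $b$ reads or $bK$ steps in this round, or when the run ends or switches. Also stop it after any step at which the sum of its $|n_i|$ in this round exceeds $4b$. Then close the scouts.
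3. **Replicate.** For each label $s$, collect the solutions queried with that label in the past or on any branch. Evaluate them as a batch on each of two new seeds. Let $\tilde\xi_s$ be the average of the two noise vectors.
4. **Resolve.** Answer read $i$ by
$$a_i=[y_i]_i,\qquad y_i=\sum_tw_{it}\langle v_t,f+\tilde\xi_{s_t}\rangle ,$$
and follow the resulting branch until it stops.

Both $F_i$ and $y_i$ are known linear combinations of evaluations already made. Only finitely many branches need evaluations, because a branch with $\sum|n_i|>4b$ takes no further step. At most $K$ seeds are open at any time.

### 5.3 Algorithm Properties

The rounds reproduce the oracle exactly, and few of them are needed.

**Lemma 5.** *The errors $a_i-\langle u_i,f\rangle$ are i.i.d. $N(0,1)$. They are independent of $f$, $\chi$, the $\zeta_t$, the residents, and all scouts and maps $h$.*

**Lemma 6.** *If $bK\le N$, the expected number of rounds given $\chi$ is at most $24N/(bK)$.*

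Both are proved in Appendix A.2. They yield the upper bound in our main result.

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for $1\le K\le cN$,*
$$\frac{cN^2}{K\log(N/K)}\ \le\ \mathrm{Price}_K(N)\ \le\ \frac{CN^2}{K\log\big(2+\frac{N}{K\log N}\big)} .$$
*Every policy with budget $N$ has a $K$-seed emulator whose expected budget satisfies the upper bound for every value of the target. In particular, $\mathrm{Price}_K(N)=\Theta\big(N^2/(K\log(N/K))\big)$ uniformly over $1\le K\le N/\log^2N$.*

The upper bound is proved in Appendix A.3. The last claim holds because $N/(K\log N)\ge\sqrt{N/K}$ in that range. The lower bound is the case $\delta=1/3$ of the following stronger statement.

**Theorem 3.** *For every $\delta\in(0,1/2)$ there is $c_\delta>0$ with the following property. For $1\le K\le c_\delta N$, there is a problem with prior mean zero and $V=\mathbb E[\max_x\bar\theta(x)]>0$ in which*

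1. *some unrestricted policy with $N$ evaluations has $\mathbb E[\bar\theta(x_r)]\ge(1-\delta)V$;*
2. *every $K$-seed policy with $\mathbb E[T]\le c_\delta N^2/(K\log(N/K))$ has $\mathbb E[\bar\theta(x_r)]\le\delta V$.*

The proof is in Appendix A.5. The policy in the first claim uses only $O_\delta(K)$ seeds. A constant factor in the number of open seeds can therefore cost an almost quadratic increase in budget.

## 6 Comparison with Previous Work

### 6.1 Compound Sphericity

The model of [2, 3], as presented in [1], has offsets and white noise but no bias functions:
$$k_\epsilon(x,x')=\eta^2+\sigma_w^2\delta_{xx'}.$$
This model favours old seeds [1], whereas pairwise sampling uses only new ones. The mismatch costs at most a constant factor.

**Theorem 4.** *Under compound sphericity with $\sigma_w>0$, every policy with budget $N$ has an emulator that uses only singles and pairs on new seeds, with $T\le4N$.*

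*Proof.* If $\eta=0$, singles suffice. Otherwise let $\rho=\eta^2/(\eta^2+\sigma_w^2)$. Consider one label, with solutions $x_1,\dots,x_n$ so far, and write $y_j=\bar\theta(x_j)$. Its contribution to $f^\top M_tf$ is
$$\min_o\Big\{\frac{o^2}{\eta^2}+\sum_{j=1}^n\frac{(y_j-o)^2}{\sigma_w^2}\Big\}\ \le\ \frac{y_1^2}{\eta^2+\sigma_w^2}+\sum_{j=2}^n\frac{(y_j-\rho y_1)^2}{\sigma_w^2},$$
where we took $o=\rho y_1$.

A single evaluation of $x_1$ is a measurement whose $\langle u,f\rangle^2$ equals the first term on the right. The second innovation of a pair $(x_1,x_j)$ is a measurement with
$$\langle u,f\rangle^2=\frac{(y_j-\rho y_1)^2}{\sigma_w^2(1+\rho)}.$$
Two such pairs therefore dominate the $j$th term. Use one single for the first query of each label and two pairs for each later query. The inequality holds for every $f$, so the collected information dominates $M_t$ and Lemma 2 applies. $\square$

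### 6.2 Pairwise Sampling with Bias Functions

Theorem 4 concerns the acquisition space of [2]. It does not claim that the myopic rule used there attains the factor four. For general difference kernels, no such factor exists. The end of Appendix A.4 shows that, for $N\ge3$, no budget depending only on $N$ allows singles and pairs to match $\mathrm{OC}_N^*$ on every problem. Within the model of [1], more than a constant factor can be gained from revisiting seeds only when bias functions are present.

## 7 Conclusion

We determined the worst-case value of returning to old seeds: exactly for batches, and up to constants for $K\le N/\log^2N$ open seeds. For $N/\log^2N<K\le cN$, our bounds differ by a factor $O(\log\log N)$.

The hard problems use kernels built on trees. The price for the shared squared exponential kernel used in the experiments of [1] remains open.

## References

1. M. Pearce, M. Poloczek, J. Branke. Bayesian optimization allowing for common random numbers. arXiv:1910.09259; *Operations Research*, 2022.
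2. J. Xie, P. Frazier, S. Chick. Bayesian optimization via simulation with pairwise sampling and correlated prior beliefs. *Operations Research*, 2016.
3. X. Chen, B. Ankenman, B. Nelson. The effects of common random numbers on stochastic kriging metamodels. *ACM TOMACS*, 2012.
4. B. Nelson, F. Matejcik. Using common random numbers for indifference-zone selection and multiple comparisons in simulation. *Management Science*, 1995.
5. J. Duchi, M. Jordan, M. Wainwright, A. Wibisono. Optimal rates for zero-order convex optimization: the power of two function evaluations. *IEEE Trans. Inf. Theory*, 2015.
6. T. Adar, E. Fischer. Refining the adaptivity notion in the huge object model. arXiv:2306.16129.
7. O. Hansen, E. Torgersen. Comparison of linear normal experiments. *Annals of Statistics*, 1974.
8. D. García Rasines, G. A. Young. Splitting strategies for post-selection inference. *Biometrika*, 2023.
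9. Z. Karnin, E. Liberty. Online PCA with spectral bounds. *COLT*, 2015.
10. D. Wilson. Layered multishift coupling for use in perfect sampling algorithms. *Fields Institute Communications*, 2000.
11. M. Hegazy, C. T. Li. Randomized quantization with exact error distribution. *IEEE ITW*, 2022.
12. N. Anari et al. Parallel sampling via autospeculation. arXiv:2511.07869.
13. L. Addario-Berry, P. Maillard. The algorithmic hardness threshold for continuous random energy models. *Mathematical Statistics and Learning*, 2019.
14. S. Barthelmé, K. Usevich. Spectral properties of kernel matrices in the flat limit. *SIAM J. Matrix Anal. Appl.*, 2021.
15. J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

## A Proofs of Statements

### A.1 Proof of Lemma 4

We use the matrix Chernoff bound [15, Theorem 1.1] in the following form. Let $X_j$ be independent $n\times n$ random matrices with $0\preceq X_j\preceq RI$, and let $\mu=\lambda_{\min}(\sum_j\mathbb EX_j)$. Then
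$$\mathbb P\Big(\lambda_{\min}\Big(\sum_jX_j\Big)\le\mu/2\Big)\le ne^{-\mu/(8R)}.$$

If $K\le3$, then $D_t=0$ and no switch occurs. If $K\ge4$ and $p=1$, then $S_t$ is $m$ times a projection whose range contains that of $D_t$. Since $\|D_t\|\le m$, again no switch occurs.

Now let $p=q/m<1$. Because (1) holds given $\chi$, the emulated run is independent of $\chi$. Condition on that run and fix $t$. Write $M=M_t=\sum_s\Pi_s$, where $\Pi_s$ is the projection contributed by label $s$. We work on the range of $M$, which has dimension at most $N$. Put
$$B_j=\sum_s\chi_{js}\Pi_s,\qquad Y_j=B_j(I+B_j)^{-1},\qquad \Lambda=qM(2I+pM)^{-1}.$$
The matrices $B_j$ and $\Pi_{jt}$ have the same range, so $Y_j\preceq\Pi_{jt}$. Since $B_j\preceq M$, we also have
$$Y_j\preceq M(I+M)^{-1}\preceq(2/q)\Lambda .$$

Let $G=(2I+pM)^{-1}$. Expanding $(I-(I+B_j)G)^\top Y_j(I-(I+B_j)G)\succeq0$ gives
$$Y_j\succeq B_jG+GB_j-G(B_j+B_j^2)G .$$
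Now $\mathbb EB_j=pM$ and $\mathbb EB_j^2\preceq pM+p^2M^2$. Hence $\mathbb EY_j\succeq pMG$, and so $\sum_j\mathbb EY_j\succeq\Lambda$.

Apply the Chernoff bound to $\Lambda^{-1/2}Y_j\Lambda^{-1/2}$ with $R=2/q$ and $\mu\ge1$. It gives $S_t\succeq\Lambda/2$ except with probability $Ne^{-q/16}=N^{-2}$.

Finally, $(\Lambda/2)^{-1}=(4/q)M^{-1}+(2/m)I$. Using $D_t\preceq M$ and $\|D_t\|\le m/4$, we get
$$D_t^{1/2}(\Lambda/2)^{-1}D_t^{1/2}\preceq(4/q+1/2)I\preceq I .$$
Thus $D_t\preceq\Lambda/2$. A union bound over $t$ completes the proof. $\square$

### A.2 Proofs of Lemmata 5 and 6

*Proof of Lemma 5.* Regard the noise vectors of all seeds, and the maps $h$ of all rounds, as drawn in advance. Let $\mathcal G_i$ be generated by the variables listed in the lemma and by $(y_j,W_j,U_j)$ for $j<i$.

Whether read $i$ occurs, the round in which it occurs, and $w_i$ are all determined by $\mathcal G_i$. Later lattices affect which unused branches are evaluated, but they do not affect these quantities.

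The error $y_i-\langle u_i,f\rangle$ is the inner product of that round's $(\tilde\xi_s)_s$ with $\sum_tw_{it}\,v_t\otimes e_{s_t}$. These vectors are orthonormal by Lemma 3, and different rounds use different seeds. By (G), the error is $N(0,\frac12)$ and independent of $\mathcal G_i$ and $(W_i,U_i)$.

The pair $(W_i,U_i)$ is also independent of $\mathcal G_i$. So by (2), rounding adds an $N(0,\frac12)$ error independent of $\mathcal G_i$ and $y_i$. Hence $a_i-\langle u_i,f\rangle$ is $N(0,1)$ given $\mathcal G_i$. If read $i$ does not occur, we use a dummy standard normal in its place. $\square$

*Proof of Lemma 6.* Fix a round. Let $\mathcal H$ be generated by $f$, $\chi$, the $\zeta_t$, the residents, the scouts and maps of earlier rounds, and $(y_j,W_j,U_j)$ for the reads already made.

The preceding proof shows that later answers have i.i.d. standard normal errors given $\mathcal H$ and the new scouts and map. So, given $\mathcal H$, the rest of the true run is independent of these scouts and this map.

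Consider the next $b$ reads of the true run, or all remaining reads if there are fewer. Define $F_i$ and $n_i=(a_i-[F_i]_i)/W_i$ using this round's scouts, even for reads that fall after the round has stopped.

Write $u_i=\sum_su_{is}$, grouping the terms $w_{it}v_t$ by label. Then $\sum_s\|u_{is}\|^2=1$. Given $\mathcal H$ and the run, the error $F_i-\langle u_i,f\rangle$ has mean zero and variance
$$\mathbb E_h\sum_{j=1}^m\Big\|\sum_{s:h(s)=j}u_{is}\Big\|^2=1-\frac1m+\frac{\|u_i\|^2}{m}\le2 .$$
Thus $\mathbb E[(a_i-F_i)^2\mid\mathcal H]\le3$, counting absent reads as zero. Since $|n_i|\le|a_i-F_i|/W_i+\frac12$, Cauchy–Schwarz and (2) give
$$\mathbb E[|n_i|\mid\mathcal H]\le\sqrt{3/2}+\tfrac12<2.$$

By Markov's inequality, $\sum|n_i|\le4b$ with conditional probability at least $1/2$. In that event the round contains $b$ reads, or contains $bK$ steps, or is the last round. By Lemma 3, at most $11N/(bK)+1\le12N/(bK)$ rounds are of this kind. The expected number of rounds is at most twice this. $\square$

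### A.3 Proof of the Upper Bound in Theorem 2

If $N/(K\log N)<2^7$, use Lemma 1. Otherwise take
$$b=\Big\lfloor\tfrac17\log_2\frac{N}{K\log N}\Big\rfloor .$$
By Lemma 5, Algorithm 1 has the law of the ideal emulator, so it emulates $\pi$.

A speculative step is identified by its time $t$ and by the sequence of integers $n_i$ preceding it in the round. That sequence has length less than $b$ and satisfies $\sum|n_i|\le4b$. Encode each $n_i$ by $|n_i|$ ones, a zero and a sign bit. This shows that there are at most $2^{6b}$ sequences. A round therefore explores at most
$$2^{6b}\,bK\le2^{7b}K\le N/\log N$$
steps.

Each of these steps costs at most $\Delta+3$ evaluations, where $\Delta=\max_s\sum_j\chi_{js}$. Repeating the past queries on scouts and replicas costs at most $3N$. We have $\mathbb Ee^\Delta\le Ne^{(e-1)q}$, so $\mathbb E\Delta\le97\log N$.

Lemma 6 holds given $\chi$, so the expected cost of all rounds is $O(N^2/(bK))$. By Lemmata 1 and 4, a switch adds at most $N$ in expectation. All of these estimates hold for each fixed $f$. $\square$

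### A.4 Proof of Theorem 1

The upper bound is Lemma 1. For the lower bound, we build a tree in which the correct branch at level $t$ can be found only by a batch of size at least $t$. Put $n_0=N(N+1)/2$, fix $\delta\in(0,1/7)$, and let $B=\lceil n_0/\delta\rceil$.

**Leaves.** Take a $B$-ary tree with internal vertices at levels $\ell=1,\dots,N$ and leaves at level $N+1$. Give each internal vertex $u$ an independent $\gamma_u\sim N(0,1)$. Let $q_i=\Phi^{-1}(i/B)$ and define
$$h_j(\gamma)=\sum_{i=1}^{j-1}(\gamma-q_i),\qquad j=1,\dots,B .$$
The maximizing index $J(\gamma)$ is uniform on $\{1,\dots,B\}$. It beats every other index by at least $G(\gamma)=\min_i|\gamma-q_i|$, and $\mathbb P(G\le y)\le By$.

The leaf reached through vertices $u_1,\dots,u_N$ by choices $j_1,\dots,j_N$ has target value $\sum_ta_th_{j_t}(\gamma_{u_t})$. The weights are defined backwards from $t=N$ by
$$R_t=1+2\sum_{t'>t}a_{t'}\max_{\ell(u)=t',\,j}|h_j(\gamma_u)|,\qquad a_t=NB\,\mathbb E[R_t^2]/\delta .$$
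Following $J$ from the root gives vertices $u_1^*,\dots,u^*_N$ and a leaf $x^*=u^*_{N+1}$. A leaf $x$ that departs from this path at level $t$ satisfies
$$1+\bar\theta(x)-\bar\theta(x^*)\le R_t-a_tG(\gamma_{u_t^*}).$$
Here $R_t\ge1$ is independent of $\gamma_{u_t^*}\sim N(0,1)$. So the right side is positive with probability at most $\delta/N$, and its positive part has mean at most $\delta/N$.

**Probes.** The internal vertices are solutions too, and we call them probes. Write $w\preceq u$ if $w$ is $u$ or an ancestor of $u$. Choose algebraically independent $c_{uw}\in(0,1)$ and set
$$\theta(u,s)=-H+\sum_{w\preceq u}c_{uw}\,\tau^{-\ell(w)}(\gamma_w+\sigma\xi_{ws}),$$
with i.i.d. standard normal $\xi_{ws}$ and $\tau\ge1$. Give the leaves independent noise of variance $\tau^2$. The system for the probes is triangular, so $\Sigma$ is positive definite.

Let $\Gamma=\big(1+\max_{x\ne x^*}\bar\theta(x)-\bar\theta(x^*)\big)_+$. For $H$ large enough, and uniformly in $\tau$, we have $\mathbb P(\Gamma>0)\le2\delta$ and $\mathbb E\Gamma\le2\delta$. Every policy therefore satisfies
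$$\mathrm{OC}\ge\mathbb P(x_r\ne x^*)-2\delta .\tag{3}$$

An unrestricted policy can descend the tree on one seed. At each probe $u$ it solves for $\gamma_u+\sigma\xi_{u1}$ and moves to child $J(\gamma_u+\sigma\xi_{u1})$. This takes $N$ evaluations, and the leaf it reaches does not depend on $\tau$. That leaf is $x^*$ with probability tending to one as $\sigma\to0$. By dominated convergence, we can fix $\sigma>0$ so that $\mathrm{OC}_N^*\le3\delta$ for all $\tau$.

**What a batch reveals.** Consider a batch with $n$ distinct probes. After adding $H$, their outputs are $C_\tau Z$, where $Z_w=\gamma_w+\sigma\xi_{ws}$ and $C_\tau=C_1\,\mathrm{diag}(\tau^{-\ell(w)})$.

The columns of $C_1$ at levels at most $n$ have rank $n$. To see this, match each probe of level at most $n$ to its own column. Each deeper probe has $n$ ancestors at these levels, so it can be matched to one that is still free. The resulting minor is a nonzero integer polynomial in the $c_{uw}$, and hence is nonzero.

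Choose a column basis $\mathcal J$ of least total level. By basis exchange, all its levels are at most $n$. By Cramer's rule, the $(w',w)$ entry of $(C_\tau)_{\mathcal J}^{-1}C_\tau$ is a constant times $\tau^{\ell(w')-\ell(w)}$. By minimality of $\mathcal J$, the constant vanishes unless $\ell(w)\ge\ell(w')$.

As $\tau\to\infty$, this matrix therefore converges to a matrix $C_\infty$ of rank $n$. Its nonzero columns belong to vertices $w$ of level at most $n$ with $w\preceq u$ for some probe $u$ in the batch. Given $\gamma$, the transformed outputs converge in total variation to $N(C_\infty\gamma,\sigma^2C_\infty C_\infty^\top)$. The leaf outputs, divided by $\tau$, converge in total variation to pure noise.

There are finitely many possible batches. So for $\tau$ large, the event $\{T<n_0,\ x_r=x^*\}$ has probability within $\delta$ of its probability in this limit experiment, uniformly over batch policies.

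**The limit experiment.** Keep a counter $t$, initially $1$, and reveal to the policy every $\gamma_w$ outside the subtree of $u_t^*$.

A batch of size less than $t$ reveals nothing more. Call a batch of size $n\ge t$ *lucky* if it meets the subtree of $u_{t+1}^*$. Until the first lucky batch, the policy knows nothing about $\gamma_{u_t^*}$. A batch of size $n$ is thus lucky with conditional probability at most $n/B$. An unlucky batch of size at least $t$ reveals nothing inside the subtree of $u_{t+1}^*$, and we increase the counter by one.

Increasing the counter from $t$ costs at least $t$ evaluations. With fewer than $n_0$ evaluations and no lucky batch, the counter ends at $N$ or below. The recommendation then equals $x^*$ with conditional probability at most $1/B$. The event in question therefore has probability at most $n_0/B\le\delta$ in the limit experiment, and at most $2\delta$ in the actual problem.

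If a batch policy has $\mathrm{OC}\le3\delta$, then (3) gives $\mathbb P(x_r\neq x^*)\le5\delta$. Hence $\mathbb P(T<n_0)\le7\delta$ and $\mathbb E[T]\ge(1-7\delta)n_0$. Letting $\delta\to0$ proves the theorem. $\square$

With singles and pairs, the counter never exceeds $3$. For $N\ge3$ the same argument then applies to arbitrarily large $n_0$, which proves the claim in Section 6.2.

### A.5 Proof of Theorem 3

We build a tree in which each seed needs a long calibration, and in which $K$ seeds are too noisy to guide a descent. For $n$ centered Gaussian variables $Z_i$ with variances at most $\sigma^2$, we use the standard bounds
$$\mathbb E\max_iZ_i\le\sigma\sqrt{2\log n},\qquad \mathbb E\max_iZ_i^2\le4\sigma^2\log(\sqrt2\,n).\tag{4}$$

**The problem.** Choose $B\ge4$ so that the expected maximum of $B$ independent standard normals is at least $(1-\delta/3)\beta$, where $\beta=\sqrt{2\log B}$. Let $A$ be a large integer depending on $\delta$, and set
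$$r=A^2K,\qquad L=\Big\lfloor\frac{N}{(B+1)r}\Big\rfloor .$$
Taking $c_\delta$ small makes $L$ as large as we need.

Take a $B$-ary tree of depth $L$ with i.i.d. edge weights $g_e\sim N(0,1)$. There are three kinds of solution:

- the leaves, whose target value is the sum of the weights on the path from the root;
- the edges, with $\bar\theta(e)=g_e$;
- $L$ calibration points, with target value zero.

Call the last two kinds probes, and assign them distinct real numbers $t_x$. For each seed, let $p_s$ be a polynomial of degree less than $L$ with i.i.d. standard normal coefficients. A probe returns
$$\theta(x,s)=\tau p_s(t_x)+h_s(x).$$
Here $h_s=0$ at the calibration points, and $h_s(e)=g_e+\sqrt{AK}\,\xi_{es}$ with i.i.d. standard normal $\xi_{es}$. The leaves have independent noise of variance $\tau^2$. Then $\Sigma$ is positive definite.

Since $|X|\le B^{L+1}$, the bounds (4) give
$$V\le\beta(L+1),\qquad \big(\mathbb E\max_x\bar\theta(x)^2\big)^{1/2}\le3\beta L .\tag{5}$$

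**The unrestricted policy.** Evaluate the calibration points on $r$ seeds, which determines their polynomials. Then descend the tree. At each vertex, evaluate its $B$ child edges on all $r$ seeds and follow the largest average of $h_s$.

This costs $(B+1)rL\le N$ evaluations. The posterior mean of each edge examined has variance $A/(A+1)$. The expected value of the final leaf is therefore at least
$$(1-\delta/3)\,\beta L\sqrt{A/(A+1)}.$$
For large $A$ and $L$, this is at least $(1-\delta)\beta(L+1)$. This proves the first claim, and it also shows that $V\ge\beta L/2$.

**Locked seeds.** Fix $\alpha\in(0,1)$. Consider first a $K$-seed policy that makes at most $T_0=\alpha KL^2/\log L$ evaluations. We may assume that it never repeats an evaluation.

Condition on $\bar\theta$ and all the $h_s$. Any $L$ of the vectors $(1,t_x,\dots,t_x^{L-1})$ are linearly independent. So each of the first $L$ probe outputs on a seed is conditionally Gaussian, with standard deviation at least a constant times $\tau$. Replacing $h_s$ by zero shifts its conditional mean by $O(\max|h_s|)$. These constants depend on the problem but not on $\tau$. Every later probe output is a fixed function of the first $L$ outputs and of $h_s$ at the probes evaluated so far.

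Modify the experiment so that the leaf outputs and the first $L$ probe outputs on each seed are pure noise. Keep the same function for the later outputs. As $\tau\to\infty$, the joint law of the target and the run changes by $o(1)$ in total variation, uniformly over policies. By (5), we can fix $\tau$ so that $\mathbb E[\bar\theta(x_r)]$ changes by at most $1$.

In the modified experiment, say that a seed is *unlocked* at its $L$th probe. It reveals nothing about the target before then. From that moment, we *disclose* $h_s(e)$ for every edge that has been or is later evaluated on it. We may generate the successive disclosures at $e$ from a list drawn in advance, whose entries are i.i.d. $N(g_e,AK)$ given $g_e$.

**Phases.** Phase $j$ consists of the evaluations after which the number of seeds unlocked so far lies in $[(j-1)K,jK)$. There are at most $R=\lfloor T_0/(KL)\rfloor+1$ phases. A seed that discloses in a phase was either open at its start or unlocked during it. So each edge receives at most $2K$ disclosures per phase.

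Let $\mathcal T_j$ consist of the edges with at least $K$ disclosures before phase $j$, together with all edges on their paths from the root. If phase $j$ is never reached, put $\mathcal T_j=\mathcal T_{j-1}$, and let $\mathcal T_0=\emptyset$. These trees are nested and have at most $LT_0/K\le L^3$ edges. An edge outside $\mathcal T_j$ has fewer than $3K$ disclosures by the end of phase $j$.

Let $\mathcal F_0$ be generated by the policy's randomness, the pure noise, and the first $3K$ list entries of every edge. Obtain $\mathcal F_j$ from $\mathcal F_{j-1}$ by revealing $g_e$ and the whole list for each $e\in\mathcal T_j$. By induction, $\mathcal F_{j-1}$ determines $\mathcal T_j$, and $\mathcal F_j$ determines the run through phase $j$.

Write $g_e=\mu_e+d_e$, where $\mu_e=\mathbb E[g_e\mid\mathcal F_0]$. The $\mu_e$ are independent centered Gaussians with variance at most $3/A$. Given $\mathcal F_j$, the $d_e$ outside $\mathcal T_j$ are independent centered Gaussians with variance at most $1$.

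**The value of the recommendation.** By (4), recommending a probe contributes at most $\beta\sqrt{L+1}$ in expectation. For a leaf, we split the sum along its path into three parts.

- The $\mu_e$ contribute at most $\beta L\sqrt{6/A}$, by (4) applied to all leaves and to zero.
- The $d_e$ outside $\mathcal T_R$ have mean zero given $\mathcal F_R$, which determines $x_r$.
- The remaining $d_e$ lie in the segments where the path meets $\mathcal T_j\setminus\mathcal T_{j-1}$, for $j\le R$.

Given $\mathcal F_{j-1}$, a nonempty segment in $\mathcal T_j\setminus\mathcal T_{j-1}$ is determined by its last edge. There are thus at most $L^3$ candidate segments. Let $Z_j$ be the largest value of $|\sum d_e|/\sqrt{\text{length}}$ among them, or zero if there are none. By (4), $\mathbb EZ_j^2\le16\log L$.

The lengths of the segments on one path sum to at most $L$. By Cauchy–Schwarz, the third part contributes at most
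$$\mathbb E\Big(L\sum_{j\le R}Z_j^2\Big)^{1/2}\le4\sqrt{LR\log L}\le4\sqrt{\alpha L^2+L\log L}.$$

Finally, consider a $K$-seed policy with $\mathbb E[T]\le\alpha T_0$. It exceeds $T_0$ evaluations with probability at most $\alpha$. By (5), stopping it there changes its value by at most $6\beta\sqrt\alpha\,L$. Altogether,
$$\mathbb E[\bar\theta(x_r)]\le\beta L\sqrt{6/A}+6\beta\sqrt\alpha\,L+4\sqrt{\alpha L^2+L\log L}+\beta\sqrt{L+1}+1 .$$
Choose $A$ large, $\alpha$ small, and then $L$ large, all depending only on $\delta$. The right side is then at most $\delta\beta L/2\le\delta V$.

Since $L$ is within a factor depending only on $\delta$ of $N/K$, we have $\alpha T_0\ge c_\delta N^2/(K\log(N/K))$ once $c_\delta$ is small enough. $\square$
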